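\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}
\title{On the Most Likely Labelled Random Geometric Graph in a Planar Convex Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random geometric graph (RGG) defines a probability distribution on labelled graphs. We ask which graph is the most likely, and how likely it is. We consider the hard disk model with $n\to\infty$ uniform nodes in a planar convex domain, with a fixed connection range smaller than the diameter of the largest inscribed disk. First, we find the probability of the complete graph up to a factor $1+o(1)$. In a disk, it is $\pi^{-1}n(1-\rho)^2\rho^{2n-2}\exp(cn^{1/3})$, where $\rho$ is the ratio of range to diameter and $c$ is determined by the ground state of a quartic oscillator. Next, for all ranges outside a discrete set, we show that a most likely graph is eventually a disjoint union of $M$ cliques of asymptotically equal size and a graph of bounded size. The number $M$ solves a disk packing problem, and the bounded graph maximizes an explicit integral. This gives the min-entropy of the RGG up to an additive error that tends to zero.
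\end{abstract}

\section{Introduction}

The topology of a wireless network depends on where its nodes happen to be. Random geometric graphs (RGGs) model this dependence by joining randomly placed nodes that lie within range of each other~\cite{Penrose}. Badiu and Coon~\cite{BC} proposed to study the whole probability distribution of such a graph. They found the joint density of the distances between three nodes in a disk, and used it to compute the probability of completeness for three nodes and to bound the Shannon entropy for more. The entropy is now known to leading order on an interval and, for ranges up to $1/4$, on the unit torus~\cite{VCB}. Soft connection functions are treated in~\cite{BD}, and probabilities of individual graphs for Gaussian connection functions in~\cite{Inwood}. These works do not locate the mode of the distribution.

The complete graph is the obvious candidate. Its probability is a far lower tail of the diameter of the node set, whose typical behaviour is described in~\cite{MM}. By the isodiametric inequality, a large clique prefers to fill a disk; the same localization occurs in RGGs with too many edges~\cite{CH}. However, one clique and several separate cliques have the same exponential cost, so the mode is decided by terms of lower order. The closest work on such terms concerns the critical droplet of the Widom--Rowlinson model. In~\cite{dH}, a probability is reduced to an integral over boundary points and a correction of cube-root order in the exponent is bounded. Under conditions deferred to a companion paper, its coefficient is identified through an integral operator. A product over Gaussian boundary modes, similar to the one below, appears in Hilhorst's study of many-sided Voronoi cells~\cite{Hilhorst}.

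In this paper, we obtain an asymptotic equivalent for the probability of completeness in a planar convex domain, including the prefactor. As in~\cite{BC}, we start by conditioning on an extreme quantity, here the longest distance. This leads to an exact integral over Reuleaux polygons, which we evaluate asymptotically. We then use the result to find the structure and the probability of the most likely graphs, for ranges outside a discrete set. Finally, we work out the example of the disk.

\section{Random Geometric Graph}
\subsection{Model}
Let $\K\subset\mathbb{R}^2$ be a compact convex set of area $|\K|>0$. The nodes $1,\ldots,n$ are placed independently and uniformly in $\K$, and two nodes are adjacent in $G_n$ when their distance is at most $r_0$. The range $r_0$ is fixed and is smaller than the diameter of the largest disk in $\K$. Unless $r_0$ is shown explicitly, we take it as the unit of length. We write $B(o,r)$ for the closed disk with center $o$ and radius $r$, and set
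\[
a\coloneqq \pi/4,\qquad p\coloneqq a/|\K|.
\]
The symbol $\sim$ means that a ratio tends to one, and logarithms are natural. The positive constants $C,\eta$ may change from line to line.

\subsection{Probability Distribution and Min-Entropy}
For a labelled graph $G$ with $n$ nodes, define the normalized volume
\[
\nu(G)\coloneqq a^{-n}\vol\{z\in\K^n: z \text{ realizes } G\},
\]
so that $P(G_n=G)=p^n\nu(G)$. A \emph{mode} is a graph that maximizes this probability, and the min-entropy is $H_\infty(G_n)\coloneqq-\log\max_G P(G_n=G)$. We denote the complete graph by $K_n$, disjoint union by $\sqcup$, and the graph with no nodes by $\varnothing$.

\section{Probability of Completeness for Large $n$}
We first ignore the boundary of $\K$ and consider the volume of the realizations of $K_n$ modulo translations,
\[
V_n\coloneqq\vol\{(z_2,\ldots,z_n)\in(\mathbb{R}^2)^{n-1}:\diam\{0,z_2,\ldots,z_n\}\le1\}.
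\]
Up to sign, this is the Mayer integral of the complete graph for the gas of hard disks.

To state the result, let $E(s)$ be the lowest eigenvalue on $L^2(\mathbb{R})$ of
\begin{equation}\label{eq:osc}
-\frac{d^2}{dy^2}+\frac{(y^2+s)^2}{4}+3y.
\end{equation}
On $[0,\infty)$, the function $E$ is continuous, strictly increasing and unbounded. The trial function $e^{-(y+1)^2/2}$ gives $E(0)\le-21/16$. Hence $E$ has a unique positive zero $s_*$. Put
\[
c\coloneqq(\pi/2)^{2/3}s_*,\qquad b_t\coloneqq\frac{t}{\pi}\exp(ct^{1/3}).
\]

\begin{proposition}\label{prop:V}
As $n\to\infty$,
\[
V_n\sim a^{n-1}b_n=\frac n\pi\left(\frac\pi4\right)^{n-1}\exp(cn^{1/3}).
\]
\end{proposition}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

To place cliques in $\K$, we need their shape. Call a set \emph{$\delta$-round} if its Hausdorff distance from some disk of diameter one is less than $\delta$.

\begin{lemma}\label{lem:round}
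For every $\delta>0$ there are $C,\eta>0$ such that the configurations counted by $V_t$ that are not $\delta$-round have volume at most $Ca^te^{-\eta t}$.
\end{lemma}
\begin{IEEEproof}
The compact sets that contain the origin, have diameter at most one and are not $\delta$-round form a compact family in the Hausdorff metric. By the equality case of the isodiametric inequality, each has area less than $a$, and so has an open neighbourhood of area less than $a$. By compactness, there are finitely many such neighbourhoods with the property that every set of the family lies in one of them. The bound follows.
\end{IEEEproof}

Two disks of diameter one carry non-adjacent cliques when their centers are more than two apart. We therefore define
\[
\mathcal{O}_j\coloneqq\{(o_1,\ldots,o_j): B(o_i,1/2)\subset\K,\ \|o_i-o_l\|\ge2\text{ for }i\ne l\}
\]
and, for a graph $F$ with $k\ge0$ nodes,
\begin{equation}\label{eq:I}
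I_j(F)\coloneqq a^{-j-k}\vol\{(o,z)\in\mathcal{O}_j\times\K^k: z\text{ realizes }F,\ \|z_u-o_i\|>3/2\text{ for all }u,i\}.
\end{equation}

\begin{corollary}\label{cor:union}
For fixed $j$ and $F$, as $t_1,\ldots,t_j\to\infty$,
\begin{equation}\label{eq:union}
\nu(K_{t_1}\sqcup\cdots\sqcup K_{t_j}\sqcup F)=(I_j(F)+o(1))\prod_{i=1}^j b_{t_i}.
\end{equation}
In particular, $P(G_n\text{ is complete})\sim I_1(\varnothing)\,p^nb_n$.
\end{corollary}
\begin{IEEEproof}
Describe the $i$th clique by the center $o_i\in\K$ of its smallest enclosing disk and by its shape relative to $o_i$. Lebesgue measure is the product of $do_i$ and a measure on shapes of total mass $V_{t_i}$. Normalize the latter. By Proposition~\ref{prop:V} and Lemma~\ref{lem:round}, the shape converges in probability to $B(0,1/2)$. For almost every $(o,z)$, the probability that all nodes lie in $\K$ and realize the required graph thus tends to the indicator of the set in~\eqref{eq:I}. Dominated convergence gives~\eqref{eq:union}.
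\end{IEEEproof}

\section{Finding the Most Likely Graph}
Since $t^{1/3}$ is strictly concave, \eqref{eq:union} favours as many large cliques as there is room for. Let $M\ge1$ be the largest $j$ for which $\mathcal{O}_j$ is nonempty. We call the range \emph{regular} if $\mathcal{O}_M$ has positive volume. For a given domain, $M$ is a finite, nonincreasing function of $r_0$. If it takes the same value at some larger range, then a packing for that range can be perturbed freely, and $r_0$ is regular. Thus only the jump points of $M$ can fail to be regular, and they accumulate only at zero.

\begin{proposition}\label{prop:mode}
Assume that the range is regular. Then $I_M$ attains a maximum $I_*>0$ over all finite graphs. For all large $n$, every mode is isomorphic to
\[
K_{t_1}\sqcup\cdots\sqcup K_{t_M}\sqcup F,
\]
where $t_i\sim n/M$, the graph $F$ has $O(1)$ nodes, and $I_M(F)=I_*$. Moreover,
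\begin{equation}\label{eq:minent}
H_\infty(G_n)=n\log\frac1p-cM^{2/3}n^{1/3}-M\log\frac{n}{\pi M}-\log I_*+o(1).
\end{equation}
\end{proposition}

The proof must exclude all other graphs. Call two nodes \emph{twins} if they have the same closed neighbourhood. Each twin class is a clique, and any other node is adjacent to all of it or to none of it.

\begin{lemma}\label{lem:twin}
There is $\gamma>0$ such that every graph $G$ with $n\ge1$ nodes and $\nu(G)\ge2^{-n}$ has a twin class of size at least $\gamma n$. Furthermore, $\nu(G)\le\exp(Cn^{1/3})$ for all graphs with $n$ nodes.
\end{lemma}
\begin{IEEEproof}
Independent sets in realizable graphs have size at most some $\alpha=\alpha(\K)$. Suppose that $G$ is realizable, that its $k$ twin classes have size at most $\beta n$, and that $n\ge\beta^{-2}$. Keep one node of each class to get a graph $G'$ without twins. Nodes of $G'$ with equal open neighbourhoods are independent, so $\alpha$ colours suffice to give such nodes distinct colours. The group $A$ of colour-preserving automorphisms has index at most $\alpha^k$ in $\Aut G'$. It contains no $3$-cycle, since the three nodes would have equal open or equal closed neighbourhoods.

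We use Bochert's argument~\cite[Sec.~3.3]{DM}. Take a smallest base of $A$, i.e., a smallest set fixed pointwise only by the identity. If it had more than $k/2$ nodes, its complement would not be a base, so some $g\ne1$ would be supported in it. Let $g$ move $u$. By minimality, some $h\in A$ moves $u$ and fixes the rest of the base. The supports of $g$ and $h$ meet only in $u$, so their commutator is a $3$-cycle, a contradiction. Hence $|A|\le n^{k/2}$ and
\[
|\Aut G|\le(\beta n)^{n-k}\alpha^kn^{k/2}\le(\alpha\beta n)^n.
\]
The $n!/|\Aut G|$ relabellings of $G$ are equally likely, so $\nu(G)\le(e\alpha\beta/p)^n$. For small $\beta$, this is less than $2^{-n}$. The first claim follows with $\gamma=\beta^2$, as it is trivial for $n<\beta^{-2}$.

Deleting a twin class of size $t$ leaves a graph $G''$ with $\nu(G)\le\nu(K_t)\nu(G'')\le Cb_t\,\nu(G'')$. As long as $\nu>1$, we can delete a fraction at least $\gamma$ of the nodes in this way. Summing a geometric series gives the second claim.
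\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:mode}]
We decompose an arbitrary graph $G^0=G$. As long as $G^{j-1}$ has nodes, let $\mathcal{T}_j$ be a largest twin class of $G^{j-1}$, and let $\mathcal{U}_j$ consist of its other neighbours in $G^{j-1}$. Deleting both sets leaves $G^j$. Denote the sizes of $\mathcal{T}_j,\mathcal{U}_j,G^j$ by $t_j,u_j,n_j$.

Suppose that, in a realization, $\mathcal{T}_j$ is $\delta$-round with center $o$, where $\delta\le1/16$. Then $\mathcal{T}_j\cup\mathcal{U}_j$ lies in $B(o,1/2+\delta)$, and $G^j$ lies outside $B(o,3/2-\delta)$. A node of $G^{j-1}$ in $B(o,1/2-\delta)$ therefore has closed neighbourhood $\mathcal{T}_j\cup\mathcal{U}_j$ in $G^{j-1}$, and so belongs to $\mathcal{T}_j$. Hence $\mathcal{U}_j$ lies in an annulus of area $8\delta a$. Such placements of $\mathcal{T}_j\cup\mathcal{U}_j$ have normalized volume at most
\begin{equation}\label{eq:annulus}
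Cb_{t_j}(8\delta)^{u_j},
\end{equation}
with $C$ independent of $\delta$.

Since $\mathcal{O}_{M+1}$ is empty, compactness lets us fix $\delta\le1/16$ so that $\K$ does not contain $M+1$ sets that are $\delta$-round and at mutual distances above one. For a realization of $G$, let $j\le M$ be the largest index such that $\mathcal{T}_1,\ldots,\mathcal{T}_j$ exist and are $\delta$-round. Either $n_j=0$, or $\mathcal{T}_{j+1}$ is not $\delta$-round. The corresponding placements of $G^j$ have normalized volume at most $Ce^{-\eta n_j}$. This is clear if $n_j=0$ or $\nu(G^j)<2^{-n_j}$. Otherwise $t_{j+1}\ge\gamma n_j$, and we apply Lemma~\ref{lem:round} to $\mathcal{T}_{j+1}$ and the second claim of Lemma~\ref{lem:twin} to the remaining nodes. Summing over the possible values of $j$ gives
\begin{equation}\label{eq:upper}
\nu(G)\le C\sum_{j\le M}e^{-\eta n_j}\prod_{i=1}^jb_{t_i}2^{-u_i}.
\end{equation}

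Now let $G$ be a mode. By Corollary~\ref{cor:union}, for every fixed graph $F'$,
\begin{equation}\label{eq:lower}
\nu(G)\ge(I_M(F')+o(1))\,b_{n/M}^M,
\end{equation}
and $I_M(\varnothing)>0$ by regularity. As $\log b_t$ is increasing and concave, $\prod_{i\le j}b_{t_i}\le b_{n/j}^j$ for $j\ge1$. The terms of~\eqref{eq:upper} with $j<M$ are therefore $o(b_{n/M}^M)$. Comparing the term $j=M$ with~\eqref{eq:lower}, we find that $n_M+\sum_iu_i=O(1)$ and that $\prod_ib_{t_i}/b_{n/M}^M$ is bounded below. Strict concavity of $t^{1/3}$ then gives $t_i\sim n/M$.

Suppose that some $u_i$ is positive. For any fixed $\delta'\le1/16$, Lemma~\ref{lem:round} and~\eqref{eq:annulus} give $\nu(G)\le(C\delta'+o(1))b_{n/M}^M$, with $C$ independent of $\delta'$. For small $\delta'$ and large $n$, this contradicts~\eqref{eq:lower}. So each $\mathcal{T}_i$, $i\le M$, is a component, and $F=G^M$ belongs to a finite family. By~\eqref{eq:union}, $\nu(G)\le(I_M(F)+o(1))b_{n/M}^M$. In view of~\eqref{eq:lower}, the maximum $I_*$ of $I_M$ over this family is its maximum over all graphs, and $I_M(F)=I_*$ for large $n$. Thus $\nu(G)\sim I_*b_{n/M}^M$, which is~\eqref{eq:minent}.
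\end{IEEEproof}

\section{Example: Nodes in a Disk}
We return to the setting of~\cite{BC}, where $\K$ is a disk of diameter $D$, and put $\rho=r_0/D$.

\begin{corollary}
For fixed $0<\rho<1$,
\[
P(G_n\text{ is complete})\sim\frac n\pi(1-\rho)^2\rho^{2n-2}\exp(cn^{1/3}).
\]
Moreover, the following hold for all large $n$.
\begin{enumerate}
\item If $\rho\ge1/2$, the complete graph is the only mode.
\item If $1/3<\rho\le0.35$, every mode is the disjoint union of one clique and a graph with a positive, bounded number of nodes.
\item If $\rho<1/3$ and the range is regular, every mode has at least two components of linear size.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
With $r_0=1$, the set $\mathcal{O}_1$ is a disk of diameter $D-1$. Hence $I_1(\varnothing)=(D-1)^2$ and $p=\rho^2$, and $M=1$ exactly when $D<3$. This gives the formula and 3). If $D\le2$, then $\K\subset B(o,3/2)$ for all $o\in\mathcal{O}_1$. So $I_1(F)=0$ for $F\ne\varnothing$, which gives 1).

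For 2), center $\K$ at the origin and let $o=(-t,0)$ with $t\ge0$. Since $D/2\ge10/7$, each horizontal line at a height in $[-1,1]$ meets $\K\setminus B(o,3/2)$ in length at least $t-0.1$. The mean of $\|o\|$ over $\mathcal{O}_1$ is $(D-1)/3>0.6$. Thus $I_1(K_1)/I_1(\varnothing)>1/a>1$, and $\varnothing$ is not a maximizer.
\end{IEEEproof}

A perturbative estimate of $E(s)$, which is not rigorous and is not used in the proofs, gives $s_*\approx1.42$ and $c\approx1.92$. For comparison, the values $V_2=\pi$, $V_3=\pi^2-3\sqrt3\pi/4$ and $V_4=\pi^3-3\sqrt3\pi^2/2+\pi$ are known from the virial expansion~\cite{Rowlinson}. Their ratios to $a^{n-1}b_n$ are about $0.56$, $0.62$ and $0.65$.

\section{Conclusion}
We obtained an asymptotic equivalent for the probability that a hard disk RGG in a planar convex domain is complete, when the range is below the diameter of the largest inscribed disk. The boundary of a clique of $t$ nodes contributes a factor $\exp(ct^{1/3})$. At regular ranges, this factor makes the most likely graph split into as many large cliques as the domain can keep apart, and it leads to the min-entropy up to $o(1)$. We have not determined the mode at the exceptional ranges, or whether the sizes of the large cliques differ by at most one. The integral over Reuleaux polygons is specific to the plane.

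\appendix[Proof of Proposition~\ref{prop:V}]

We write $V_n$ as an integral over zigzag paths subject to a closing condition. We then compute the total weight of the unconstrained paths, and finally the cost of the condition. We identify $\mathbb{R}^2$ with $\mathbb{C}$. The Dirac mass $\delta_0$, composed with a submersion, has its usual meaning given by the coarea formula.

\subsection{Conditioning on the Longest Distance}
Let $W_m$ be the volume of the $m$-tuples that, together with $\pm1/2$, form a set of diameter one. Choosing the farthest pair and its distance $r$ gives
\begin{equation}\label{eq:VW}
V_n=\binom n2\int_0^12\pi r\,r^{2(n-2)}W_{n-2}\,dr=\frac{\pi n}{2}W_{n-2}.
\end{equation}

For such a tuple, take $\pm1/2$ and the points in the upper half-plane. They lie in $B(\pm1/2,1)$, and hence in $B(i\sqrt3/2,1)$. The intersection of all disks of radius one containing them is their \emph{ball hull}. It is a polygon whose sides are arcs of radius one and whose vertices are among the points~\cite{BLNP}. Its upper boundary is a chain of $q\ge1$ arcs with vertices $1/2=P_0,\ldots,P_q=-1/2$. The outer normal angles of the $j$th arc fill an interval $[\theta_{2j-1},\theta_{2j}]$ of length $\ell_j$. Apart from a null set, $0<\theta_1<\cdots<\theta_{2q}<\pi$. The chords $e_j=P_j-P_{j-1}=e^{i\theta_{2j}}-e^{i\theta_{2j-1}}$ satisfy the closing condition $1+\sum_je_j=0$, and
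\begin{equation}\label{eq:jac}
dP_1\cdots dP_{q-1}=\delta_0\Big(1+\sum_je_j\Big)\prod_{j=1}^q\sin\ell_j\,d\theta_{2j-1}\,d\theta_{2j}.
\end{equation}

Given any increasing angles in $(0,\pi)$, let $\sigma=1$ on the $q$ intervals and $\sigma=-1$ elsewhere in $[0,\pi)$. Extend $\sigma$ antiperiodically, i.e., by $\sigma(\theta+\pi)=-\sigma(\theta)$. When the closing condition holds, $(1+\sigma)/2$ is the radius of curvature of a convex body $R$ of constant width one, whose upper boundary is the chain. This is the classical completion of an arc to a Reuleaux polygon~\cite{MMO}. The body $R$ has diameter one and is an intersection of disks of radius one. Its lower boundary consists of arcs centered at the $P_j$.

Up to null sets, a tuple containing $P_1,\ldots,P_{q-1}$ is counted by $W_m$ and has this chain if and only if its other points lie in $R$. Indeed, the ball hull of $P_0,\ldots,P_q$ contains the chain and is contained in $R$, so the two sets have the same upper half. This proves sufficiency, and necessity for the upper points. If a lower point $x$ is outside $R$, the segment from $0$ to $x$ crosses an arc centered at some $P_j$. As $|P_j|<1$, it follows that $|x-P_j|>1$. Therefore, with $(m)_k=m!/(m-k)!$,
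\begin{equation}\label{eq:exact}
W_m=\sum_{q=1}^{m+1}(m)_{q-1}\int|R|^{m-q+1}\,dP_1\cdots dP_{q-1}.
\end{equation}

Let $y$ be the antiperiodic primitive of $\sigma$, which is a zigzag path with slopes $\pm1$. Put $\lambda=m/a$ and $Y=\sqrt\lambda\,y/2$. For odd $k\ge1$, define
\[
\xi_k=\sqrt{\frac2\pi}\int_0^\pi Ye^{ik\theta}\,d\theta,\qquad
S=\sum_{k=3,5,\ldots}\frac{|\xi_k|^2}{k^2-1}.
\]
In the norm of $L^2(0,\pi)$, we have $\|Y\|^2=\sum_k|\xi_k|^2$. Integration by parts gives
\begin{equation}\label{eq:close}
1+\sum_je_j=\frac i2\int_0^\pi\sigma e^{i\theta}\,d\theta=\sqrt{\frac{\pi}{2\lambda}}\,\xi_1.
\end{equation}
When $\xi_1=0$, the support function of $R$ is $1/2+u$, where $u$ is antiperiodic and $u''+u=\sigma/2$. Hence $|R|=a-\int_0^\pi(u'^2-u^2)\,d\theta$, and Parseval's identity yields
\begin{equation}\label{eq:area}
|R|=a(1-U/m),\qquad U=\sum_{k=3,5,\ldots}\frac{k^2|\xi_k|^2}{k^2-1}=\|Y\|^2+S.
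\end{equation}

We shall compare~\eqref{eq:exact} with the measure $\mu$ on unconstrained paths given, for each $q\ge1$, by
\[
d\mu=\lambda^qe^{-\|Y\|^2}\prod_{j=1}^q\ell_j\,d\theta_{2j-1}\,d\theta_{2j}.
\]
Let $Z$ be its total mass. Inserting one extra point into each interval shows that
\begin{equation}\label{eq:simplex}
\int\prod_{j=1}^q\ell_j\,d\theta_{2j-1}\,d\theta_{2j}=\frac{\pi^{3q}}{(3q)!}.
\end{equation}

\subsection{The Weight of the Unconstrained Paths}
In this subsection, inner products are taken over $\mathbb{R}$, and $\check f(y)=f(-y)$. Let $w(y)=(y^2+s_*)/2$ and $D_\pm=\pm d/dy+w$. These two operators are formally adjoint and are exchanged by reflection. They satisfy
\[
D_\pm D_\mp=-\frac{d^2}{dy^2}+w^2\pm y,\qquad D_\pm(yf)=yD_\pm f\pm f.
\]
The ground state $\psi$ of~\eqref{eq:osc} at $s_*$ is a positive Schwartz function, unique up to a factor, with $D_+D_-\psi=-2y\psi$. The next lemma rests on a Darboux transformation of the kind known for quartic potentials~\cite{EG}.

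\begin{lemma}\label{lem:v}
Let $v=D_-^2\psi/2$ and $\phi=D_-v$. Then $v$ is positive and even, $D_-\psi>0$, and
\[
D_+v=\psi,\qquad D_+^2\phi=2v,\qquad\langle\phi,D_-\psi\rangle=\|v\|^2.
\]
\end{lemma}
\begin{IEEEproof}
We have $2D_+v=(D_-D_++2y)D_-\psi=D_-(-2y\psi)+2yD_-\psi=2\psi$. A Schwartz function $f$ with $D_+f>0$ or $D_-f>0$ is positive, as one sees by integrating the equation from $-\infty$ or $+\infty$, respectively. So $v>0$ and $D_-\psi>0$.

Next, $D_+\phi=D_-\psi+2yv$. Applying $D_+$ and $D_-$ gives $D_+^2\phi=2v$ and $D_-D_+\phi=2y\phi$. The latter is the reflected equation of $\psi$, so $\phi=\kappa\check\psi$ for some $\kappa$. The former then reads $v=\kappa\check v$, and positivity forces $\kappa=1$. Finally,
\[
\langle\phi,D_-\psi\rangle=\langle D_-D_+\phi,v\rangle=2\int(-yvv'+ywv^2)\,dy=\|v\|^2,
\]
because $ywv^2$ is odd.
\end{IEEEproof}

\begin{lemma}\label{lem:Z}
As $m\to\infty$, $Z\sim\exp(cm^{1/3})$.
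\end{lemma}
\begin{IEEEproof}
Multiply both $\theta$ and $y$ by $(\lambda/2)^{1/3}$. The paths now have duration $L=\pi(\lambda/2)^{1/3}$, start and end with slope $-1$, and satisfy $y(L)=-y(0)$. Since $s_*L/2=cm^{1/3}$, we must show that
\begin{equation}\label{eq:Zscaled}
e^{-s_*L/2}Z=\sum_{q\ge1}2^q\int\exp\Big(-\int_0^Lw(y(t))\,dt\Big)\prod_{j=1}^q\ell_j\,d\theta_{2j-1}\,d\theta_{2j}
\end{equation}
tends to one.

Represent the factor $\ell_j$ by an extra point in the $j$th ascent. A path then cycles through phases $0,1,2$ with slopes $-1,1,1$, and each jump from phase $2$ to phase $0$ has weight two. The sum over such weighted paths of duration $t$ is the Dyson--Phillips series of the positive semigroup $T_t$ on $L^2(\mathbb{R})^3$ with generator
\[
\mathcal{G}(f_0,f_1,f_2)=(-D_+f_0+f_1,\ -D_-f_1+f_2,\ -D_-f_2+2f_0).
\]
By Lemma~\ref{lem:v}, the vectors $h=(v,\psi,D_-\psi)$ and $h^*=(v,D_+\phi/2,\phi/2)$ satisfy
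\[
h>0,\qquad\mathcal{G}h=0,\qquad\mathcal{G}^*h^*=0,\qquad\langle h^*,h\rangle=2\|v\|^2.
\]

Write $T_t=A_t+N_t$, where the semigroup $A_t$ collects the paths that never turn. Along a straight path $\int_0^tw\ge t^3/24$, so $\|A_t\|\le(1+t)e^{-t^3/24}$. For the other paths, replace the first turning time by the endpoint as a variable of integration. The paths with $j$ jumps then have density at most $(2t)^{j-1}/(j-1)!$, apart from the factor $\exp(-\int w)$. So the entries of the kernel of $N_t$ obey
\[
0\le N_t^{il}(y,y')\le e^{2t}e^{-t(|y|-t)_+^2/2}\,\mathbf{1}\{|y-y'|\le t\},
\]
and they are positive when $|y-y'|<t$. Hence $T_t$ is irreducible and quasi-compact, and $N_t$ is Hilbert--Schmidt, with bounded norm for $t\le1$.

We use the following theorem~\cite[Sec.~VI.3]{EN}: a positive, irreducible, quasi-compact, strongly continuous semigroup whose generator has spectral bound zero converges in operator norm to a rank-one projection formed from strictly positive vectors. Apply it to $e^{-\omega t}T_t$, where $\omega\ge0$ is the spectral bound of $\mathcal{G}$. As $T_th=h>0$, we get $\omega=0$. Thus $T_t\to\Pi\coloneqq h\otimes h^*/(2\|v\|^2)$. The telescoping identity
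\[
N_t=\sum_{j=0}^{\lfloor t\rfloor-1}A_jN_1T_{t-j-1}+A_{\lfloor t\rfloor}N_{t-\lfloor t\rfloor}
\]
and dominated convergence show that $N_t$ converges in Hilbert--Schmidt norm, necessarily to $\Pi$.

In~\eqref{eq:Zscaled}, the paths with no turn in one of the halves of $[0,L]$ contribute at most $e^{2L-L^3/192}$. For the others, insert $1=2\int\delta_0(y(0)+y(L))\,dy(0)$, and replace one turning time in each half by $y(L/2)$ and $y(L)$. Their contribution is
\[
2\sum_{i=0}^2\iint N^{0i}_{L/2}(y,x)N^{i0}_{L/2}(x,-y)\,dx\,dy
\longrightarrow2\int\Pi^{00}(y,-y)\,dy=\frac{\langle v,\check v\rangle}{\|v\|^2}=1,
\]
where we used $\Pi^2=\Pi$ and the evenness of $v$.
\end{IEEEproof}

\subsection{The Cost of the Closing Condition}
Let $\E$ denote expectation under $\mu/Z$. Norms are again those of $L^2(0,\pi)$. Put
\[
\mathcal{N}=q+\|Y\|^2,\qquad\Lambda=\lambda^{1/3}\log\lambda,\qquad\Gamma=\{\mathcal{N}\le\Lambda\}.
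\]
If $\mathcal{N}>x$, then $e^{-\|Y\|^2}\le e^{q-x}$. So~\eqref{eq:simplex} gives
\begin{equation}\label{eq:tail}
\mu(\mathcal{N}>\Lambda/2)\le\exp\big(\pi(e\lambda)^{1/3}-\Lambda/2\big)\to0.
\end{equation}

\begin{lemma}\label{lem:local}
As $m\to\infty$, $\E[\delta_0(\xi_1)e^{-S}\mathbf{1}_\Gamma]\to1/4$.
\end{lemma}
\begin{IEEEproof}
We derive Gaussian limits from a small change of variables, as is done for random matrices in~\cite{Johansson}.

\emph{Step 1: an approximate shift.} Rotate the path by an independent uniform angle $\theta_0\in\mathbb{R}/2\pi\mathbb{Z}$, which does not affect the claim. With $N=2q+1$, its turning times form an increasing sequence $(\theta_i)_{i\in\mathbb{Z}}$ with $\theta_{i+N}=\theta_i+\pi$. The function $\theta+y(\theta)$ has a constant value $x_j$ on $[\theta_{2j},\theta_{2j+1}]$. Antiperiodicity gives
\[
2\theta_{2j}=x_j+x_{j+q}-\pi,\qquad2\theta_{2j+1}=x_j+x_{j+q+1}-\pi,\qquad2\ell_j=x_j-x_{j-1}.
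\]
This is an affine bijection between paths and increasing sequences with $x_{j+N}=x_j+2\pi$, both taken modulo a common shift by $2\pi$.

Let $g$ be a real antiperiodic trigonometric polynomial and $\varepsilon=2g/\sqrt\lambda$. Assume that $\|\varepsilon'\|_\infty\le1/2$, and define a bijection $\tau_g$ of paths by $x_j\mapsto x_j+\varepsilon(x_j)$. In the coordinates $(X,\tilde X)=(\theta+y,\theta-y)$, the graph of $y$ is a staircase with corners $(x_j,x_{j+q}-\pi)$ and $(x_j,x_{j+q+1}-\pi)$. The map $(X,\tilde X)\mapsto(X+\varepsilon(X),\tilde X-\varepsilon(\tilde X))$ carries it to the graph of the new path $y^\varepsilon$. That is,
\begin{equation}\label{eq:map}
\theta^\varepsilon=\theta+\frac{\varepsilon(\theta+y)-\varepsilon(\theta-y)}2,\qquad
y^\varepsilon(\theta^\varepsilon)=y+\frac{\varepsilon(\theta+y)+\varepsilon(\theta-y)}2.
\end{equation}
Since $y^\varepsilon$ is $1$-Lipschitz, $|y^\varepsilon-y-\varepsilon|\le2\|\varepsilon'\|_\infty|y|$ pointwise. Therefore
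\begin{equation}\label{eq:shift}
\|Y\circ\tau_g-Y-g\|\le2\|\varepsilon'\|_\infty\|Y\|.
\end{equation}
Each of the $N$ differentials $dx_j$ and each of the $q$ lengths $\ell_j$ is multiplied by $1+O(\|\varepsilon'\|_\infty)$. Hence $\E[f]=\E[(f\circ\tau_g)J_g]$ for all $f\ge0$, where
\begin{equation}\label{eq:J}
\log J_g=-2\langle Y,g\rangle-\|g\|^2+O\big(\lambda^{-1/2}\|g'\|_\infty(1+\|g\|)\mathcal{N}\big)
\end{equation}
with an absolute implied constant.

\emph{Step 2: the Gaussian limit.} For fixed $g$ and large $\lambda$, the set $\tau_g\Gamma$ contains $\{\mathcal{N}\le\Lambda/2\}$ by~\eqref{eq:shift}. So $\E[J_g\mathbf{1}_\Gamma]\to1$ by~\eqref{eq:tail}, and~\eqref{eq:J} gives $\E[e^{-2\langle Y,g\rangle}\mathbf{1}_\Gamma]\to e^{\|g\|^2}$. Thus any finitely many $\xi_k$ converge in law to independent complex Gaussians with density $\pi^{-1}e^{-|\xi|^2}$.

To control the tail of $S$, take $g=\pm\sqrt{2/\pi}\cos k\theta$ or $g=\pm\sqrt{2/\pi}\sin k\theta$, with odd $k\le\lambda^{1/5}$. From $\E[J_g]=1$ we get $\E[e^{-2\langle Y,g\rangle}\mathbf{1}_\Gamma]\le\exp(1+Ck\Lambda/\sqrt\lambda)$. By Markov's inequality, $\E[|\xi_k|^2\mathbf{1}_\Gamma]\le C(1+k^2\Lambda^2/\lambda)$. For larger $k$ we use $\sum_k|\xi_k|^2\le\Lambda$ on $\Gamma$. Together,
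\[
\E\Big[\mathbf{1}_\Gamma\sum_{k>k_0}\frac{|\xi_k|^2}{k^2-1}\Big]
\le C\big(k_0^{-1}+\Lambda^2\lambda^{-4/5}+\Lambda\lambda^{-2/5}\big)=\frac C{k_0}+o(1).
\]
It follows that $(\xi_1,S)$ converges in law to a pair of independent variables. By Wallis' product,
\begin{equation}\label{eq:wallis}
\E[e^{-S}]\to\prod_{k=3,5,\ldots}(1-k^{-2})=\frac\pi4.
\end{equation}

\emph{Step 3: the density at zero.} For complex $\zeta$ with $|\zeta|\le2$, let $\tau_\zeta$ and $J_\zeta$ correspond to $g=\sqrt{2/\pi}\operatorname{Re}(\zeta e^{-i\theta})$. Let $\chi$ be a continuous probability density supported in $|\zeta|\le1$. Changing variables and averaging over $\zeta$ gives
\begin{equation}\label{eq:avg}
\E[\delta_0(\xi_1)e^{-S}\mathbf{1}_\Gamma]
=\E\int\chi(\zeta)\,\delta_0(\xi_1\circ\tau_\zeta)\,\big((e^{-S}\mathbf{1}_\Gamma)\circ\tau_\zeta\big)J_\zeta\,d\zeta.
\end{equation}
By~\eqref{eq:shift}, only paths with $\mathcal{N}\le2\Lambda$ contribute. For these, consider
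\[
\xi_1\circ\tau_\zeta=\sqrt{\frac{\lambda}{2\pi}}\int_0^\pi y^\varepsilon(\theta^\varepsilon)\,e^{i\theta^\varepsilon}\,\big(1+\sigma\varepsilon'(\theta+\sigma y)\big)\,d\theta,
\]
where the last factor is $d\theta^\varepsilon/d\theta$. By~\eqref{eq:map}, the first factor is $O(|y|+\lambda^{-1/2})$, and its $\zeta$-derivative is $\partial_\zeta\varepsilon(\theta)+O(\lambda^{-1/2}|y|)$. The product of the other two is $e^{i\theta}+O(\lambda^{-1/2})$, with $\zeta$-derivative $O(\lambda^{-1/2})$. The real derivative of $\zeta\mapsto\xi_1\circ\tau_\zeta$ is therefore
\[
\mathrm{Id}+O\Big(\lambda^{-1/2}+\int_0^\pi|y|\,d\theta\Big)=\mathrm{Id}+O\big(\sqrt{\Lambda/\lambda}\big).
\]
In particular, this map is a submersion, which justifies the order of integration in~\eqref{eq:avg}.

If $|\xi_1|>3/2$, the map has no zero in the support of $\chi$. Otherwise, the contraction principle gives a unique zero, at $\zeta=-\xi_1+o(1)$. There $J_\zeta=e^{|\xi_1|^2}+o(1)$ by~\eqref{eq:J}. Also $e^{-S\circ\tau_\zeta}=e^{-S}+o(1)$ by~\eqref{eq:shift}, because $\sqrt S$ is a seminorm that is bounded by $\|Y\|$ and vanishes on first harmonics. So the inner integral in~\eqref{eq:avg} is uniformly bounded, and on $\{\mathcal{N}\le\Lambda/2\}$ it equals $\chi(-\xi_1)e^{|\xi_1|^2-S}+o(1)$ uniformly. By Step~2, its expectation tends to $\pi^{-1}\cdot\pi/4$.
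\end{IEEEproof}

\subsection{Completion of the Proof}
Put $\Theta=(m)_{q-1}m^{1-q}(1-U/m)^{m-q+1}e^U$. By~\eqref{eq:exact} and~\eqref{eq:area},
\begin{equation}\label{eq:final}
W_m=a^m\sum_{q=1}^{m+1}\lambda^{q-1}\int\Theta\,e^{-U}\,dP_1\cdots dP_{q-1}.
\end{equation}
On $0\le U\le m$, the factor $\Theta$ is largest at $U=q-1$. Its value there is $d_m/d_{m-q+1}\le e\sqrt m$, where $d_j=j!\,e^j/j^j$ and $d_0=1$. Outside $\Gamma$ we have $e^{-U}\le e^{q-\Lambda}$. The first $q-1$ chords determine the chain, so $\int dP_1\cdots dP_{q-1}\le\pi^{3q-3}/(3q-3)!$ by~\eqref{eq:simplex}. The contribution to~\eqref{eq:final} from outside $\Gamma$ is thus at most
\[
a^me^2\sqrt m\,\exp\big(\pi(e\lambda)^{1/3}-\Lambda\big)=o(a^m).
\]

On $\Gamma$, we have $\log\Theta=O(\Lambda^2/m)=o(1)$. An ascent of length $\ell$ contributes at least $\ell^3/12$ to $\int y^2$, so $\sum_j\ell_j^3\le48\Lambda/\lambda$. H\"older's inequality gives $\sum_j\ell_j^2=O(\Lambda\lambda^{-2/3})=o(1)$, and hence $\prod_j(\sin\ell_j/\ell_j)\to1$ uniformly on $\Gamma$. Using~\eqref{eq:jac}, \eqref{eq:close} and Lemmas~\ref{lem:Z} and~\ref{lem:local}, we obtain
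\[
W_m\sim a^m\,\frac2\pi\,Z\,\E[\delta_0(\xi_1)e^{-S}\mathbf{1}_\Gamma]\sim\frac{a^m}{2\pi}\exp(cm^{1/3}).
\]
Substitution into~\eqref{eq:VW} gives $V_n\sim(n/4)a^{n-2}\exp(cn^{1/3})=a^{n-1}b_n$. \hfill$\blacksquare$

\end{document}
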